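# Implicit Runge-Kutta schemes for parabolic optimal control problems with vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the regularization parameter $\nu$ of a parabolic optimal control problem with terminal target zero may vanish when time is discretized by $N$ equal Runge-Kutta steps. We consider $A$-stable schemes with positive weights, an invertible coefficient matrix and a stability function $R$ of full degree with $|R(\infty)|<1$.

For self-adjoint parabolic systems with bounded control operator that are null controllable in every time, the discrete optimal controls converge to the null control of minimal norm if $\log(1/\nu)=o(N)$. For the heat equation controlled on a subdomain we find the sharp scale. With $\nu=|R(N)|^{2\theta N}$, the optimal values divided by $\nu$ are bounded for $\theta<1$ and generically unbounded for $\theta>1$.

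For $\theta<1$ the controls converge, but for $L$-stable schemes the limit solves a different problem. If $R$ has a zero of order $r$ at infinity, the limiting state must vanish outside the control region from the time $(1-r\gamma\theta)T$ on. Here $\gamma$ is the normal derivative at the origin of the Green function of the stability region.

## 1 Introduction

This paper determines how the choice of an implicit Runge-Kutta scheme affects the limit of a parabolic optimal control problem when the step size and the regularization vanish together. We consider

$$\min\ \frac12\|y(T)\|_H^2+\frac\nu2\int_0^T\|u\|_U^2\,dt,\qquad y_t+Ay=Bu,\quad y(0)=v. \tag{1}$$

If the equation is null controllable, the optimal controls converge for $\nu\to0$ to the null control $u^0$ of minimal norm. This is the penalized Hilbert uniqueness method, surveyed by Boyer [2].

Flaig [8] studies problems of this type for fixed $\nu$ and regular $B$. He uses the Runge-Kutta discretizations of Hager [9] and Bonnans and Laurent-Varin [1], for which discretization and optimization commute. His Gauss, Radau and Lobatto schemes, and also Crouzeix's SDIRK schemes, all keep their classical order. We ask whether these schemes still behave alike when $B$ is not regular and $\nu$ tends to zero with the step size $\tau$. How small may $\nu$ be, and what do the discrete controls converge to?

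Zheng [16] showed that the implicit Euler discretization of the heat equation with localized control is not null controllable. One therefore looks for bounded controls that leave a small terminal state. For abstract equations, Ervedoza and Valein [6] obtain a remainder that is a power of $\tau$. Exponentially small remainders are known for classes of concrete equations and low order schemes. They are due to Boyer, Hubert and Le Rousseau [5], who use the Lebeau-Robbiano method, and to Boyer and Hernández-Santamaría [3, 4], who use Carleman estimates and the moment method. Lü and Wang [13] recently transferred continuous Carleman estimates to fully discrete schemes. Several of these papers cover space discretizations or nonlinear equations, which we do not. To our knowledge, neither the optimal remainder nor the limit of the controls at that scale was known.

We first prove a remainder $e^{-c/\tau}$ for abstract equations, using only null controllability. For the heat equation we then show that the schemes above fall into three classes.

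- For Gauss, Lobatto IIIA and Lobatto IIIB, no sequence $\nu\to0$ keeps the scaled optimal values bounded for all initial data.
- For Crouzeix's schemes, the threshold is $\nu\approx|R(\infty)|^{2N}$. For larger $\nu$ the controls converge to $u^0$.
- For Radau and Lobatto IIIC, the thresholds are $N^{-2N}$ and $N^{-4N}$. But if $v$ does not vanish outside the control region, the controls converge to $u^0$ exactly when $\log(1/\nu)=o(N\log N)$. Between this range and the threshold they converge to a wrong limit, which we identify.

All thresholds are meant on a logarithmic scale, and we do not decide the behaviour at the threshold itself.

Three ideas come from earlier work. Transferring continuous controls to a time-discrete equation through the stability function follows Ervedoza and Zuazua [7], who treat conservative systems. Testing with compactly supported functions is a quantitative form of the obstruction in [16]. Lemma B.1 is a variant of the sharpened lemniscate theorem of Nagy and Totik [14], and we prove the version we need.

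Section 2 introduces the discretization, Section 3 contains the convergence results, and Section 4 gives examples. The two longer proofs are in the appendices.

## 2 Time discretizations

### 2.1 Runge-Kutta schemes for the optimal control problem

**Assumption 2.1.** $H$ and $U$ are real Hilbert spaces, $A$ is self-adjoint and positive definite with compact inverse, and $B:U\to H$ is bounded. For every $T_0>0$, each $v\in H$ can be driven to zero in time $T_0$ by a control of $L^2$ norm at most $C(T_0)\|v\|$.

Let $\tau=T/N$ and $0<\nu_N\to0$. For an $s$-stage scheme with matrix $\mathcal A=(a_{ij})$ and weights $b$, the discrete problem is

$$\begin{aligned}
&\min\ \frac12\|y_N\|^2+\frac{\nu_N}2\,\tau\sum_{k=0}^{N-1}\sum_{i=1}^s b_i\|u_{k;i}\|^2,\qquad y_0=v,\\
&y_{k+1}=y_k+\tau\sum_i b_i(Bu_{k;i}-Ay_{k;i}),\\
&y_{k;i}=y_k+\tau\sum_j a_{ij}(Bu_{k;j}-Ay_{k;j}).
\end{aligned}\tag{2}$$

Its optimality system is the pair of schemes considered in [8]. We denote the optimal control by $\bar u_N$, and the optimal value multiplied by $2/\nu_N$ by $V_N(v)$.

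With $\mathbf 1=(1,\dots,1)^T$ put

$$\varphi(z)^T=b^T(I+z\mathcal A)^{-1},\qquad \varphi_0=\varphi^T\mathbf 1,\qquad R(z)=1-z\varphi_0(z)=\frac{P(z)}{Q(z)},$$

where $Q(z)=\det(I+z\mathcal A)$. With this sign convention $R(z)$ approximates $e^{-z}$. Eliminating the stages gives

$$y_{k+1}=R(\tau A)y_k+\tau\sum_{i=1}^s\varphi_i(\tau A)Bu_{k;i}.$$

### 2.2 The class of schemes

**Assumption 2.2.** The weights are positive with sum one, $\mathcal A$ is invertible, and $P,Q$ are coprime. Moreover $|R(z)|\le1$ for $\operatorname{Re}z\ge0$, and $|R(\infty)|<1$.

Both assumptions hold throughout, except where stated. Let $r=\deg Q-\deg P$. The Radau IA and IIA schemes satisfy Assumption 2.2 with $r=1$, and the Lobatto IIIC schemes with $r=2$. Crouzeix's $A$-stable SDIRK schemes of orders three and four satisfy it with $r=0$; see [10]. The five-stage SDIRK scheme in [8] has negative weights and is excluded.

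The constants $C,c>0$ are independent of $N$, and $N$ is always sufficiently large. By Assumption 2.2 and the maximum principle,

$$|\varphi_i(z)|\le\frac C{1+z},\qquad 1-|R(z)|\ge\frac{cz}{1+z}\qquad(z\ge0).\tag{3}$$

We regard controls as functions of the backward time $\sigma=T-t$, extended by zero to $\mathbb R$, and write $(S_au)(\sigma)=u(\sigma+a)$. Correspondingly we set $u_n=(u_{N-1-n;i})_i\in U^s$. A sequence $(u_n)_{n\in\mathbb Z}$ is identified with a *step function*, by dividing $[n\tau,(n+1)\tau)$ into intervals of lengths $b_i\tau$ that carry the values $u_{n,i}$. The discrete control norm is then the norm of $L^2(\mathbb R;U)$. Operators on step functions are extended to this space by orthogonal projection.

Define

$$\Phi u=\int_0^\infty e^{-\sigma A}Bu(\sigma)\,d\sigma,\qquad \Phi_\tau u=\tau\sum_{n\ge0}\sum_{i=1}^s(R^n\varphi_i)(\tau A)Bu_{n,i}.$$

For controls supported in $[0,T]$ and $0\le a\le T$,

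$$y(T-a)=e^{-(T-a)A}v+\Phi S_au,\qquad y_N(v,u)=R(\tau A)^Nv+\Phi_\tau u.\tag{4}$$

**Lemma 2.3.** We have $\|\Phi_\tau-\Phi\|\to0$. If $n\tau\to t$, then $R(\tau A)^n\to e^{-tA}$ strongly.

*Proof.* By (3), $\tau\sum_ib_i^{-1}\varphi_i(\tau\lambda)^2/(1-R(\tau\lambda)^2)\le C/\lambda$. Hence $\|\Phi_\tau^*x\|\le C\|A^{-1/2}x\|$, and the same holds for $\Phi^*$. On each eigenvector, $\Phi_\tau^*\to\Phi^*$ by dominated convergence. Compactness of $A^{-1/2}$ gives convergence in norm. The second claim holds on eigenvectors, and $\|R(\tau A)\|\le1$. ∎

## 3 Convergence for vanishing regularization

### 3.1 Abstract evolution equations

**Theorem 3.1.** Let $0<\eta\le1$ and $n=\lfloor\eta N\rfloor$. For every $x\in H$ there is a step function $u$ supported in $[0,n\tau]$ with

$$\|u\|\le C\|x\|,\qquad \|R(\tau A)^nx+\Phi_\tau u\|\le Ce^{-cN}\|x\|.$$

The constants depend on $\eta$ but not on $x$.

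*Proof.* See Appendix A. ∎

To pass from controllability to convergence, we use the following seminorms on $H\times L^2(0,T;U)$:

$$d_N(v,u)=\inf_{u'}\big(\|u-u'\|+\nu_N^{-1/2}\|y_N(v,u')\|\big).$$

Here $u'$ runs through the controls of (2). Let $\mathcal G$ be the set of pairs with $d_N(v,u)\to0$.

**Lemma 3.2.** Suppose that $V_N(v)\le C\|v\|^2$ for all $v$. Then $\mathcal G$ is a closed subspace. It contains every limit of pairs $(v_N,u_N)$ with $y_N(v_N,u_N)=o(\sqrt{\nu_N})$.

Let $\mathcal K$ be a closed subspace of pairs such that

1. $\mathcal K\subset\mathcal G$;
2. if $u_N\rightharpoonup u$ and $y_N(v,u_N)=O(\sqrt{\nu_N})$ along a subsequence, then $(v,u)\in\mathcal K$.

Then $\bar u_N$ converges strongly to the control $u^*$ of minimal norm with $(v,u^*)\in\mathcal K$, and $V_N(v)\to\|u^*\|^2$.

*Proof.* The first two claims follow from
$$d_N(v,u)\le d_N(v,0)+d_N(0,u)\le C\|v\|+\|u\|.$$
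The controls $\bar u_N$ are bounded, and by condition 2 their weak limit points satisfy $(v,u)\in\mathcal K$. In particular $u^*$ exists and is unique. Condition 1 gives $\limsup\|\bar u_N\|^2\le\limsup V_N(v)\le\|u^*\|^2$. Thus every weak limit point equals $u^*$, and the norms converge. ∎

We will use one simple reduction several times. If the state of a pair vanishes on $[T_1,T]$ with $T_1>0$, then the pair is a limit of pairs whose states vanish from an earlier time on. Indeed, extend the state by zero, replace $y(t)$ by $y(t+\delta)$, and let $\delta\downarrow0$.

**Corollary 3.3.** If $\log(1/\nu_N)=o(N)$, then $\bar u_N\to u^0$ for every $v\in H$.

*Proof.* Theorem 3.1 with $\eta=1$ bounds $V_N$. Let $\mathcal K$ consist of the pairs with $y(T)=0$. Condition 2 follows from Lemma 2.3.

For condition 1 we may assume that the state vanishes on $[(1-\eta)T,T]$ for some $\eta>0$. Use the projection of $u$ in the first $N-\lfloor\eta N\rfloor$ steps. The resulting state tends to zero by Lemma 2.3. In the remaining steps use Theorem 3.1. The added control tends to zero, and $e^{-cN}=o(\sqrt{\nu_N})$. ∎

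### 3.2 The smallest regularization for the heat equation

For the rest of Section 3 we specialize the equation.

**Assumption 3.4.** $\Omega$ is a bounded, connected, smooth domain of any dimension, $H=L^2(\Omega)$, and $A=-\Delta$ with Dirichlet conditions. The set $\omega\subset\Omega$ is open and nonempty, with $|\partial\omega|=0$ and $\Omega\setminus\bar\omega\ne\emptyset$. Finally, $U=L^2(\omega)$ and $B$ is extension by zero.

Let $\Pi_\mu$ be the spectral projection of $A$ for $[0,\mu]$. The Lebeau-Robbiano spectral inequality states that

$$\|\Pi_\mu x\|\le Ce^{C\sqrt\mu}\|\Pi_\mu x\|_{L^2(\omega)},\tag{5}$$

and Assumption 2.1 holds; see [11, 12].

**Lemma 3.5.** Let $0<\eta\le1$ and $n=\lfloor\eta N\rfloor$. For every $x\in H$ there is a step function $u$ supported in $[0,n\tau]$ such that $x'=R(\tau A)^nx+\Phi_\tau u$ satisfies

$$\|u\|+\|x'\|\le C\|x\|,\qquad \Pi_{cN^2}x'=0.$$

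*Proof.* Theorem 3.1 with $\eta/2$ leads to a state $x_1$ with $\|x_1\|\le Ce^{-c_1N}\|x\|$. In the next step use the same control $q$ in all stages, where
$$\Pi_\mu Bq=-\tau^{-1}(R/\varphi_0)(\tau A)\Pi_\mu x_1.$$
This removes all modes up to $\mu$. By (3) and the dual form of (5), it is possible with
$$\|q\|\le Ce^{C\sqrt\mu}\tau^{-1}(1+\tau\mu)\|x_1\|.$$
For $\mu=cN^2$ with small $c$, this is at most $C\|x\|$. Use the zero control afterwards. ∎

For the opposite direction we need test functions. Let $\chi\in C_c^\infty(\Omega\setminus\bar\omega)$. Choose a smooth even probability density $\varrho$ supported in a ball of radius at most $1/2$, and define $\chi_m$ by
$$\widehat{\chi_m}(\xi)=\hat\varrho(\xi/m)^m\,\hat\chi(\xi).$$
If the radius is small enough, depending only on $\operatorname{supp}\chi$, then $\chi_m\in C_c^\infty(\Omega\setminus\bar\omega)$. Since $\varrho$ is even, $\chi_m\to\chi$ in $L^2$.

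For $m=O(N)$ we have $(1+\tau|\xi|^2)|\hat\varrho(\xi/m)|\le CN$. Hence, for a fixed polynomial $f$ of degree $d\ge1$,

$$\|f(\tau A)^j\chi_m\|\le(CN)^m\|\chi\|\qquad\text{if }m=jd=O(N).\tag{6}$$

We measure the size of the regularization by

$$\theta=\lim_{N\to\infty}\frac{\log\nu_N}{2N\log|R(N)|}\in[0,\infty].\tag{7}$$

Statements involving $\theta$ presuppose that this limit exists. For finite $\theta$ we have $\sqrt{\nu_N}=N^{-(r\theta+o(1))N}$, also when $r=0$.

**Theorem 3.6.** Let Assumption 3.4 hold.

(a) Under Assumption 2.2, if $\theta<1$, then $V_N(v)\le C\|v\|^2$ for all $v$.

(b) Under Assumption 2.2, if $\theta>1$, then $\sup_NV_N(v)=\infty$ for all $v$ in a dense $G_\delta$ subset of $H$.

(c) Suppose instead that the weights are positive, that $Q$ has no zero and $\varphi$ is bounded on $[0,\infty)$, and that $|R(\infty)|=1$. Then the conclusion of (b) holds for every sequence $\nu_N\to0$.

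*Proof.* For (a), choose $\eta>0$ with $\theta<1-\eta$. Apply Lemma 3.5 in the first $n$ steps and no control afterwards. Then
$$\|y_N\|\le C\sup_{z\ge cN}|R(z)|^{N-n}\|v\|=|R(N)|^{(1-\eta+o(1))N}\|v\|\le\sqrt{\nu_N}\,\|v\|.$$

For (b) and (c), note that $Q^NR^n\varphi_i$ is a polynomial for $0\le n<N$. Polynomials in $A$ do not enlarge supports. So for every control and every $\chi\in C_c^\infty(\Omega\setminus\bar\omega)$,
$$(y_N,Q(\tau A)^N\chi)=(v,P(\tau A)^N\chi).$$
Consequently

$$\sup_{\|v\|=1}\sqrt{\nu_NV_N(v)}\ \ge\ \frac{\|P(\tau A)^N\chi\|}{\|Q(\tau A)^N\chi\|}.\tag{8}$$

Taking real and imaginary parts shows that complex $\chi$ are allowed. Fix a test function $\chi^0\neq0$.

If $R(\infty)\ne0$, take $\chi=e^{i\Lambda x_1}\chi^0$ and let $\Lambda\to\infty$. The quotient in (8) tends to $|R(\infty)|^N$.

If $r\ge1$, take $\chi=e^{iNx_1}\chi^0$ and use $\chi_m$ with $m=sN$. By (6) the denominator is at most $(CN)^{sN}$. On the unit ball around $(N,0,\dots,0)$ we have $\hat\varrho(\xi/m)\ge\cos1$ and $|P(\tau|\xi|^2)|\ge cN^{s-r}$. The $L^2$ norm of $\hat\chi$ on this ball is a positive constant. By Plancherel's theorem the quotient is at least $c^NN^{-rN}$.

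Thus the left side of (8) is at least $|R(N)|^{(1+o(1))N}$ in case (b), and at least one in case (c). In both cases the norms of the continuous seminorms $V_N^{1/2}$ tend to infinity. The Banach-Steinhaus theorem completes the proof. ∎

### 3.3 The limit problem

The set
$$K=\{z\in\mathbb C:|R(z)|\ge1\},$$
with the poles included, is compact and lies in the closed left half-plane. Its boundary is $\Gamma=\{|R|=1\}$. Near the origin, $\Gamma$ is an analytic arc tangent to the imaginary axis. Let $g$ be the Green function of the unbounded component of $\mathbb C\setminus K$, with pole at infinity, and define

$$\gamma=\lim_{x\downarrow0}\frac{g(x)}x.\tag{9}$$

The limit exists by reflection and is positive by Hopf's lemma. The maximum principle gives $rg+\log|R|\le0$ on this component, so $r\gamma\le1$.

**Theorem 3.7.** Let Assumptions 2.2 and 3.4 hold, let $\theta<1$, and put
$$T_\theta=(1-r\gamma\theta)\,T.$$
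For every $v\in L^2(\Omega)$, the controls $\bar u_N$ converge strongly in $L^2(0,T;L^2(\omega))$ to the unique solution $u^\theta$ of

$$\begin{aligned}
\min\|u\|\quad\text{subject to}\quad&y_t-\Delta y=Bu,\quad y(0)=v,\quad y(T)=0,\\
&y(t)=0\ \text{ in }\Omega\setminus\omega\ \text{ for }T_\theta\le t\le T.
\end{aligned}\tag{10}$$

Moreover $V_N(v)\to\|u^\theta\|^2$.

*Proof.* We apply Lemma 3.2 to the space $\mathcal K$ of pairs that satisfy the constraints of (10). Theorem 3.6(a) bounds $V_N$. Condition 2 follows from Lemma 2.3 and, if $r\theta>0$, from Lemma B.3 with $\kappa=r\theta$. Condition 1 is Lemma B.4. ∎

If $r\theta=0$, the last constraint is redundant and $u^\theta=u^0$. Otherwise it changes the solution in general.

**Corollary 3.8.** Let Assumptions 2.2 and 3.4 hold with $r\ge1$, and suppose that $v$ does not vanish almost everywhere in $\Omega\setminus\omega$. For any sequence $\nu_N\to0$,
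$$\bar u_N\to u^0\quad\Longleftrightarrow\quad\log(1/\nu_N)=o(N\log N).$$
In particular, $u^\theta\ne u^0$ for $0<\theta<1$.

*Proof.* Sufficiency is the case $\theta=0$ of Theorem 3.7.

If the condition fails, then along a subsequence $\nu_N<\nu_N':=|R(N)|^{2\theta'N}$ for some $\theta'\in(0,1)$. Adding the two optimality inequalities for $\|u\|^2+\nu^{-1}\|y_N\|^2$ shows that the optimal $\|y_N\|$ is nondecreasing in $\nu$. By Theorem 3.6(a) it is therefore $O(\sqrt{\nu_N'})$. If $\bar u_N\to u^0$, Lemma B.3 shows that the state $y^0$ of $u^0$ vanishes outside $\omega$ on a time interval.

We show that $y^0$ is analytic on $(0,T)$, working in forward time. By minimality, $u^0$ is an $L^2$ limit of functions $B^*e^{-(T-t)A}q_l$. For $t_1<T$, null controllability in time $T-t_1$ gives by duality
$$\|e^{-(T-t_1)A}q\|\le C\|B^*e^{-(T-\cdot)A}q\|_{L^2(t_1,T;U)}.$$
Hence $u^0(t)=B^*e^{-(t_1-t)A}\tilde q$ on $(0,t_1)$, for some $\tilde q\in H$. So $u^0$ extends holomorphically to $\operatorname{Re}t<T$, and
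$$y^0(t)=e^{-tA}v+t\int_0^1e^{-(1-\alpha)tA}Bu^0(\alpha t)\,d\alpha$$
is holomorphic for $0<\operatorname{Re}t<T$.

It follows that $y^0(t)$ vanishes outside $\omega$ for all $t\in(0,T)$. Letting $t\to0$ contradicts the assumption on $v$. ∎

**Corollary 3.9.** Under Assumption 3.4 the following table holds, for any number of stages in the Gauss, Radau and Lobatto families. The middle column corresponds to $\theta=1$.

| Scheme | Threshold for $\nu_N$ | Limit for $\theta<1$ |
|---|---|---|
| Gauss, Lobatto IIIA and IIIB, Störmer-Verlet | $V_N$ is generically unbounded for every $\nu_N\to0$ | not applicable |
| Crouzeix's SDIRK schemes | $\lvert R(\infty)\rvert^{2N}$ | $u^0$ |
| Radau IA and IIA | $N^{-2N}$ | (10) with $T_\theta=(1-\gamma\theta)T$ |
| Lobatto IIIC | $N^{-4N}$ | (10) with $T_\theta=(1-2\gamma\theta)T$ |

*Proof.* In the first row $P/Q$ is a diagonal Padé approximation in lowest terms, with $\deg Q\ge s-1$ [10]. Since $\deg(Q\varphi_i)\le s-1$, Theorem 3.6(c) applies. The other rows follow from Theorems 3.6 and 3.7. ∎

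## 4 Examples

**Example 4.1 (Implicit Euler).** Here $g(z)=\log|1+z|$ and $r=\gamma=1$. For $\nu_N=N^{-N}$, the limiting state vanishes outside $\omega$ during the whole second half of the time interval.

**Example 4.2 (Radau schemes of order three).** Both schemes have
$$R(z)=\frac{6-2z}{z^2+4z+6},$$
with critical values $(5\pm3\sqrt3)/2$. One of these lies inside the unit circle and the other outside. Hence $\{|R|<1\}\cup\{\infty\}$ is a simply connected domain. Let $\beta$ map it conformally onto the unit disc, with $\beta(\infty)=0$ and $\beta(0)=1$. Then $g=-\log|\beta|$ and
$$R=\beta\,\frac{\beta-a}{1-a\beta},\qquad a=\beta(3)\in(0,1).$$

The critical value of this Blaschke product in the disc is $-\rho^2$, where $a=2\rho/(1+\rho^2)$. From $\rho^2=(3\sqrt3-5)/2$ we get $a^2=\frac49(\sqrt3-1)$. Differentiating at $z=0$ gives $1=2\gamma/(1-a)$, so
$$\gamma=\frac12-\frac13\sqrt{\sqrt3-1}\approx0.2148.$$
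For $\nu_N=N^{-N}$ the additional constraint starts at about $0.893\,T$.

**Remark 4.3 (Regular control operators).** None of this is visible for $L$-stable schemes if $B$ is boundedly invertible, as in [8]. For $r\ge1$ the function $R/\varphi_0$ is bounded on $[0,\infty)$. The controls given by
$$Bu_{n,i}=-T^{-1}(R^{N-n}/\varphi_0)(\tau A)v,\qquad 0\le n<N,$$
are then uniformly bounded and yield $y_N=0$. Step 2 in the proof of Lemma B.4 applies to every smooth trajectory with $y(T)=0$, and mollification in time shows that these are dense. By Lemma 3.2, $\bar u_N\to u^0$ for every sequence $\nu_N\to0$.

## 5 Conclusions and Outlook

For the heat equation with localized control, the behaviour of the stability function at infinity determines how small the regularization may be. The $L$-stable schemes admit the smallest parameters. For them, however, bounded controls and very small terminal states do not guarantee the correct limit. The shape of the stability region determines the problem that is solved instead.

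We have not determined the boundedness of $V_N$ or the limit of the controls at $\theta=1$, and we have proved no convergence rates. Variable step sizes and the interaction with a space discretization also remain to be studied.

## A Proof of Theorem 3.1

Choose a control $q$, in forward time, that is supported in $[\eta T/3,2\eta T/3]$, drives $x$ to zero, and has $\|q\|\le C\|x\|$. On its support, $t/(n\tau)\in[1/4,3/4]$. Put $L(z)=\int e^{tz}q(t)\,dt$. Every eigenpair $(\lambda,e)$ of $A$ satisfies

$$(x,e)+(BL(\lambda),e)=0.\tag{11}$$

**1. Definition of the control.** Let $\zeta$ be the local inverse of $R$ with $\zeta(1)=0$, and set $E(\rho,\xi)=\operatorname{Re}\zeta(e^{\rho+i\xi})$. Then $\partial_\rho E(0,0)=-1$, and $E(0,\xi)\le0$ by $A$-stability. The analytic function $E(0,\cdot)$ is not identically zero. Otherwise $|R|=1$ on the imaginary axis, contrary to $|R(\infty)|<1$.

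Choose $\varepsilon>0$ so small that $E(0,\pm\varepsilon)<0$, and that $|\partial_\rho E+1|\le1/8$ and $\varphi_0\circ\zeta\ne0$ for $|\rho|,|\xi|\le\varepsilon$. Define
$$F(w)=w^n\,\frac{L(\zeta(w)/\tau)}{\varphi_0(\zeta(w))}.$$
For $\alpha\in[1/4,3/4]$ we have $\rho+\alpha E(\rho,\xi)\le\max(\rho/8,7\rho/8)+E(0,\xi)/4$. Hence, for $w=e^{\rho+i\xi}$,

$$\|F(w)\|\le C\|x\|\max\big(|w|^{n/8},|w|^{7n/8}\big)\,e^{nE(0,\xi)/4}.\tag{12}$$

Let $\Lambda_0$ be the arc $\rho=0$, $|\xi|\le\varepsilon$, oriented counterclockwise, and let $m=\lfloor n/16\rfloor$. Set
$$F_l=\frac1{2\pi i}\int_{\Lambda_0}F(w)\,w^{-l-1}\,dw.$$
We take $u_{l,i}=F_l/\tau$ for $m\le l<n$, and $u_{l,i}=0$ otherwise. These values are real by symmetry.

**2. Norm of the control.** By the Cauchy-Riemann equations, $\partial_\xi\operatorname{Im}\zeta(e^{i\xi})\le-7/8$. Bessel's inequality and the substitution $z_2=\operatorname{Im}\zeta(e^{i\xi})/\tau$ give
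$$\|u\|^2\le\frac C\tau\int_{-\varepsilon}^\varepsilon\|L(\zeta(e^{i\xi})/\tau)\|^2d\xi\le C\int_{\mathbb R}\sup_{z_1\le0}\|L(z_1+iz_2)\|^2\,dz_2.$$
We bound $\sup_{z_1\le0}\|L(z_1+iz_2)\|$ by $\int_{-\infty}^0\|L'(z_1+iz_2)\|\,dz_1$. Minkowski's inequality and Plancherel's theorem then yield
$$\|u\|\le C\|q\|\int_{-\infty}^0e^{\eta Tz_1/3}\,dz_1\le C\|x\|.$$

**3. High modes.** Put $z_*=\zeta(e^{-\varepsilon/2})>0$. For $\tau\lambda>z_*$ we have $|R(\tau\lambda)|\le1-c$. Since $\|F_l\|\le C\|x\|$ and only $l\ge m$ occur, these modes contribute at most $C(1-c)^m\|x\|$ to the final state.

**4. Low modes.** For $\tau\lambda\le z_*$ put $w=R(\tau\lambda)\in[e^{-\varepsilon/2},1)$. Summing the geometric series gives
$$\sum_{l=m}^{n-1}F_lw^l=\frac1{2\pi i}\int_{\Lambda_0}F(w')\,\frac{(w/w')^m-(w/w')^n}{w'-w}\,dw'.$$
Let $\Lambda_\pm$ join the endpoints of $\Lambda_0$ along the two radial segments and the arc $\rho=\pm\varepsilon$. Move the first term to $\Lambda_-$, crossing the pole $w$, and the second term to $\Lambda_+$. The sum becomes
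$$F(w)+\frac1{2\pi i}\int_{\Lambda_-}\frac{(w/w')^mF(w')}{w'-w}\,dw'-\frac1{2\pi i}\int_{\Lambda_+}\frac{(w/w')^nF(w')}{w'-w}\,dw'.$$

By (11), $w^n(x,e)+\varphi_0(\tau\lambda)(BF(w),e)=0$. So only the two integrals contribute to the final state. On both paths $|w'-w|\ge c$. By (12), $\|F(w')\||w'|^{-m}$ on $\Lambda_-$ and $\|F(w')\||w'|^{-n}$ on $\Lambda_+$ are at most $Ce^{-cN}\|x\|$. On the radial segments this follows from $E(0,\pm\varepsilon)<0$, and on the arcs from the power of $|w'|$.

Thus the low modes of the final state are integrals of uniformly bounded functions of $A$, applied to vectors of norm at most $Ce^{-cN}\|x\|$. ∎

## B Lemmas for the proof of Theorem 3.7

The idea is that a polynomial in $\tau A$ of degree $m$ can shift a control by about $\gamma m$ steps while keeping its norm bounded. At frequencies $\lambda\approx N^2$ such a polynomial has size about $N^m$, and this has to be compared with $\nu_N^{-1/2}$.

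**Lemma B.1.** For every $\varepsilon>0$ there are nonconstant real polynomials $f,h$ with $f(0)=h(0)=1$ such that
$$|f|<1<|h|\ \text{ on }\Gamma\setminus\{0\},\qquad\Big|\frac{f'(0)}{\deg f}-\gamma\Big|<\varepsilon,\qquad\Big|\frac{h'(0)}{\deg h}-\gamma\Big|<\varepsilon,$$
and all zeros of $h$ lie in $K^\circ=\{|R|>1\}$.

*Proof.* For a measure $m$ write $p_m(z)=\int\log|z-z'|\,dm(z')$ and $W_m=p_m-p_m(0)$. We call $m$ symmetric if it is invariant under complex conjugation.

The set $K$ is a finite union of nondegenerate continua. Hence its equilibrium measure $\mu$ has a continuous potential, with $W_\mu=0$ on $K$ and $W_\mu=g$ in the unbounded complementary component [15, Chapters 3 and 4]. The measure $\mu$ is symmetric, has no atoms, and is supported in $\Gamma$. Every restriction of $\mu$ to a Borel set also has a continuous potential. Indeed, this potential and that of the remainder are upper semicontinuous and have a continuous sum.

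*Step 1.* We claim that for every $\varepsilon_1>0$ there is a symmetric probability measure $m$ with compact support in $K^\circ$ such that

$$|W_m(z)|\le\varepsilon_1|z|^2\ \text{ on }\Gamma,\qquad|\partial_xW_m(0)-\gamma|\le\varepsilon_1.\tag{13}$$

Let $\mu_0$ be the restriction of $\mu$ to a fixed small disc about $0$. Discard the mass within distance $\rho$ of the finitely many critical points of $R$ on $\Gamma$. By Dini's theorem, its potential tends to zero uniformly on $\Gamma$ as $\rho\to0$.

Split the remaining part of $\mu-\mu_0$ symmetrically into pieces on finitely many short arcs, each admitting a fixed direction in which $|R|$ increases. Translate each piece by a small distance $\delta$ in its direction, preserving the symmetry, and translate $\mu_0$ by $-\delta$. All pieces now lie in $K^\circ$. Let $m$ be their sum, normalized to mass one.

Let $\rho\to0$, and let $\delta=\delta(\rho)\to0$ sufficiently fast. Continuity of the potentials gives $W_m\to0$ uniformly on $\Gamma$.

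It remains to examine a neighbourhood of $0$. The potentials of the pieces other than $\mu_0$ are harmonic in a fixed disc about $0$, and their sum converges there to $p_{\mu-\mu_0}$. By reflection, $g$ continues harmonically across $\Gamma$ near $0$. So $p_{\mu_0}$, taken from the right of $\Gamma$, has a harmonic continuation $\tilde p$ as well. On $\Gamma$ and to its right, the translate of $\mu_0$ has the potential $\tilde p(z+\delta)$.

Therefore, on this side, $W_m\to g$ in $C^2$ near $0$. Along $\Gamma$, the function $W_m$ is even in $\operatorname{Im}z$ and vanishes at $0$. This proves (13).

*Step 2.* On $\Gamma$ we have $-C|z|^2\le\operatorname{Re}z\le0$. For small $\rho>0$, the unit mass $m_+$ at $-\rho\in K^\circ$ therefore satisfies $W_{m_+}=\log|1+z/\rho|\ge c|z|^2$ on $\Gamma$.

Let $m_-$ be the normalized counting measure of the zeros of $1+z/D+z^2/D^2$, where $D>4\max_K|z|$. For $\operatorname{Re}w\le0$,
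$$|1+w+w^2|^2=\frac{|1-w^3|^2}{|1-w|^2}\le\frac{(1+|w|^3)^2}{1+|w|^2}.$$
Hence $W_{m_-}\le-c|z|^2$ on $\Gamma$.

Choose first $\alpha>0$ small and then $\varepsilon_1$ small. The measures $(1-\alpha)m+\alpha m_\pm$ satisfy $\pm W\ge c'|z|^2$ on $\Gamma$ with $c'>0$, and $|\partial_xW(0)-\gamma|<\varepsilon$.

Approximate them weakly by symmetric probability measures with finitely many atoms of rational mass, placed in the same supports. These supports avoid $\Gamma$, so the potentials converge in $C^2$ near $\Gamma$. By evenness, the two properties persist with a smaller $c'$. If $d$ is a common denominator of the masses, then $dW$ is the logarithm of the modulus of a real polynomial of degree $d$ with value one at $0$. This gives $h$ and $f$. ∎

To let these polynomials act on controls, define
$$Z(w)=-\mathcal A^{-1}+\frac{\mathcal A^{-1}\mathbf 1b^T\mathcal A^{-1}}{w-R(\infty)}.$$
We have $R(z)-R(\infty)=\varphi(z)^T\mathcal A^{-1}\mathbf 1$ and $\varphi(z)^T(zI+\mathcal A^{-1})=b^T\mathcal A^{-1}$. These identities and the determinant formula for a rank one update give

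$$\varphi(z)^TZ(R(z))=z\,\varphi(z)^T,\qquad\det(zI-Z(w))=\frac{wQ(z)-P(z)}{(w-R(\infty))\det\mathcal A}.\tag{14}$$

For a step function put $\check u(w)=\sum_nu_nw^n$. For a real rational function $\psi$ without poles on $\Gamma$, let $M_\psi$ be the operator that multiplies $\check u(w)$ by $\psi(Z(w))$ on $|w|=1$.

**Lemma B.2.** Suppose that $\psi(0)=1$ and $|\psi|<1$ on $\Gamma\setminus\{0\}$. Then the powers $M_\psi^j$ are uniformly bounded. If $j\tau$ has a positive limit and $j\tau\psi'(0)\to a$, then $M_\psi^j\to S_a$ and $(M_\psi^j)^*\to S_{-a}$ strongly.

*Proof.* By (14) and coprimality, the eigenvalues of $Z(w)$ for $|w|=1$ solve $R(z)=w$, so they lie on $\Gamma$. The eigenvalue $0$ occurs only for $w=1$ and is simple. Since $Z(1)\mathbf 1=0$ and $b^TZ(1)=0$, its spectral projection is $\mathbf 1b^T$. This projection is orthogonal for the inner product with weights $b_i$.

Near $w=1$ we therefore have
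$$\psi(Z(w))^j=\psi(\zeta(w))^j\,\Pi(w)+O((1-c)^j),$$
where $\zeta$ is the local inverse of $R$, $\Pi$ is continuous, and $\Pi(1)=\mathbf 1b^T$. On the rest of the circle, $\psi(Z(w))^j=O((1-c)^j)$ by compactness. This proves boundedness.

Since $\zeta(e^{-i\tau\xi})=i\tau\xi+O(\tau^2\xi^2)$, we obtain
$$\psi(Z(e^{-i\tau\xi}))^j\to e^{ia\xi}\,\mathbf 1b^T$$
locally uniformly in $\xi$. Let $u$ have a smooth, compactly supported Fourier transform. For small $\tau$, its samples $u_n=u(n\tau)\mathbf 1$ satisfy $\tau\check u(e^{-i\tau\xi})=\hat u(\xi)\mathbf 1$ for $|\xi|\le\pi/\tau$. By Parseval's identity, their image under $M_\psi^j$ differs by $o(1)$ from the samples of $S_au$. Density gives strong convergence. The same argument applies to the adjoint symbols. ∎

In the last two lemmas Assumption 3.4 is in force.

**Lemma B.3.** Let $r\ge1$ and $0<\kappa\le r$. Suppose that, along a subsequence, $u_N\rightharpoonup u$ and $\|y_N(v,u_N)\|\le N^{-(\kappa+o(1))N}$. Then the state of $(v,u)$ vanishes outside $\omega$ for $(1-\gamma\kappa)T\le t\le T$.

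*Proof.* Fix $0<a<\gamma\kappa T$. By Lemma B.1, choose $f$ of degree $d$ with
$$0<\kappa':=\frac{ad}{Tf'(0)}<\kappa.$$
Put $j=\lfloor\kappa'N/d\rfloor$, so that $j\tau f'(0)\to a$. Let $\tilde u=M_f^ju_N$. Since $R(\infty)=0$, the matrix $Z(w)$ is a polynomial in $1/w$, and $\tilde u$ has finitely many nonzero terms. By (14),
$$f^j\varphi^T\check u_N(R)-\varphi^T\sum_{n\ge0}\tilde u_nR^n=\varphi^T\sum_{n<0}\tilde u_nR^n.$$

The finite poles of the left side are zeros of $Q$. Those of the right side are zeros of $P$, because $Q\varphi$ is a polynomial. So both sides are a polynomial in $z$ with coefficients in $L^2(\omega)$. These coefficients are orthogonal to $A^l\chi$ for all $l\ge0$ and $\chi\in C_c^\infty(\Omega\setminus\bar\omega)$. Expanding in eigenfunctions gives

$$(y_N,f(\tau A)^j\chi)=\big((f^jR^N)(\tau A)v+\Phi_\tau M_f^ju_N,\ \chi\big).\tag{15}$$

Replace $\chi$ by $\chi_m$ with $m=jd$. By (6), the left side is at most $N^{-(\kappa+o(1))N}(CN)^{\kappa'N}$ in modulus, and this tends to zero.

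Since $jd\le rN$, the function $f^jR^N$ is bounded at infinity. By the maximum principle outside $K$, its modulus is at most one on $[0,\infty)$. It follows that $(f^jR^N)(\tau A)\to e^{-(T-a)A}$ strongly. Lemma B.2 gives $M_f^ju_N\rightharpoonup S_au$. By Lemma 2.3 and (4), the right side of (15) tends to $(y(T-a),\chi)$, which must therefore vanish. The endpoints of the interval follow by continuity. ∎

**Lemma B.4.** If $\theta<1$, every pair $(v,u)$ that satisfies the constraints of (10) belongs to $\mathcal G$.

*Proof.* By Theorem 3.6(a), the first part of Lemma 3.2 is available.

*Step 1: states that vanish in all of $\Omega$ on $[T_\theta,T]$.* By the reduction after Lemma 3.2, we may assume that the state vanishes on $[T_1,T]$ with $0<T_1<T_\theta$. Then $T-T_1>r\gamma\theta T$. Choose $\kappa>r\theta$, a polynomial $h$ of degree $d$ from Lemma B.1, and $\eta>0$ such that
$$a:=\kappa T\,h'(0)/d>0,\qquad a+\eta T\le T-T_1.$$
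Put $j=\lfloor\kappa N/d\rfloor$ and $n=\lfloor\eta N\rfloor$.

If $h(z_0)=0$, then $|P(z_0)|>|Q(z_0)|$. Thus, for $|w|\le1$, the determinant of $z_0I-Z(w)$ in (14) has no zero, and it has a simple pole at $w=R(\infty)$. The adjugate has at most a simple pole there, since the singular part of $Z$ has rank one. Hence $h(Z(w))^{-1}$ is holomorphic on the closed unit disc. So $M_{1/h}$ preserves support in $[0,\infty)$, and for step functions with such support (14) gives

$$\Phi_\tau M_{1/h}^j=h(\tau A)^{-j}\,\Phi_\tau.\tag{16}$$

Let $v_N=\Pi_{N^{1/4}}v$, and let $u_N^1$ be the projection of $S_{a+\eta T}u$ onto the step functions. It is supported in $[0,\infty)$. Uniformly for $\lambda\le N^{1/4}$,
$$(h^jR^{N-n})(\tau\lambda)=e^{-(T-a-\eta T)\lambda+o(1)}.$$
By Lemma 2.3 and (4),
$$x_N:=(h^jR^{N-n})(\tau A)v_N+\Phi_\tau u_N^1\ \longrightarrow\ y(T-a-\eta T)=0.$$

Apply Lemma 3.5 to $x_N$. It gives controls $u_N^2\to0$ and states $x_N'\to0$ with $\Pi_{cN^2}x_N'=0$. Define
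$$\tilde u_N=M_{1/h}^j\big(S_{-n\tau}u_N^1+u_N^2\big).$$
By Lemma B.2, $\tilde u_N\to S_{-a}S_au=u$. By (16),
$$R(\tau A)^Nv_N+\Phi_\tau\tilde u_N=h(\tau A)^{-j}x_N'.$$
The norm of the right side is at most $(CN^{-d})^j=N^{-(\kappa+o(1))N}$. This is $o(\sqrt{\nu_N})$ because $\kappa>r\theta$.

The function $\tilde u_N$ may have a tail in $\sigma>T$, which we absorb into the initial value. Let $u_N$ be the restriction of $\tilde u_N$ to $[0,T]$, and put $v_N'=v_N+\Phi_\tau S_T\tilde u_N$. The tail tends to zero, so $(v_N',u_N)\to(v,u)$. Moreover $y_N(v_N',u_N)=h(\tau A)^{-j}x_N'$. Lemma 3.2 gives $(v,u)\in\mathcal G$.

*Step 2: smooth states that stay inside $\omega$.* Let $y\in C^1([0,T];D(A))$ vanish outside $\omega$, with $y(T)=0$. With $c_i=\sum_ja_{ij}$ define
$$q_k=\frac{y((k+1)\tau)-y(k\tau)}\tau,\qquad y_{k;i}=y(k\tau)+\tau c_iq_k,\qquad Bu_{k;i}=q_k+Ay_{k;i}.$$
The last expression vanishes outside $\omega$, so it defines a control. The Runge-Kutta equations hold with $y_k=y(k\tau)$, and in particular $y_N=0$. The controls converge uniformly to $y_t+Ay$. Hence the corresponding pair lies in $\mathcal G$.

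*Step 3: the general case.* If $T_\theta=T$, Step 1 suffices. Otherwise extend the state $y$ by zero for $t>T$, and put
$$\tilde y(t)=y(T_\theta+|t-T_\theta|).$$
Since $T_\theta>0$ and $y(T)=0$, parabolic regularity gives $\tilde y\in H^1(\mathbb R;H)\cap L^2(\mathbb R;D(A))$. This function vanishes outside $\omega$, and it vanishes for $t\ge T$.

Mollify $\tilde y$ in time with kernels that use only later times. The results satisfy the hypotheses of Step 2, and their initial values and controls converge to those of $\tilde y$. So the pair belonging to $\tilde y$ lies in $\mathcal G$. The trajectory $y-\tilde y$ vanishes on $[T_\theta,T]$ and is covered by Step 1. Adding the two pairs completes the proof. ∎

## References

[1] J. F. Bonnans, J. Laurent-Varin, Computation of order conditions for symplectic partitioned Runge-Kutta schemes with application to optimal control, *Numer. Math.* 103 (2006).

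[2] F. Boyer, On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems, *ESAIM Proc.* 41 (2013).

[3] F. Boyer, V. Hernández-Santamaría, Carleman estimates for time-discrete parabolic equations and applications to controllability, *ESAIM Control Optim. Calc. Var.* 26 (2020), article 12.

[4] F. Boyer, V. Hernández-Santamaría, Boundary controllability of time-discrete parabolic systems: a moments method approach, hal-04628708.

[5] F. Boyer, F. Hubert, J. Le Rousseau, Uniform controllability properties for space/time-discretized parabolic equations, *Numer. Math.* 118 (2011).

[6] S. Ervedoza, J. Valein, On the observability of abstract time-discrete linear parabolic equations, *Rev. Mat. Complut.* 23 (2010).

[7] S. Ervedoza, E. Zuazua, Transmutation techniques and observability for time-discrete approximation schemes of conservative systems, *Numer. Math.* 130 (2015).

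[8] T. G. Flaig, Implicit Runge-Kutta schemes for optimal control problems with evolution equations, arXiv:1311.0640.

[9] W. W. Hager, Runge-Kutta methods in optimal control and the transformed adjoint system, *Numer. Math.* 87 (2000).

[10] E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[11] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[12] G. Lebeau, E. Zuazua, Null-controllability of a system of linear thermoelasticity, *Arch. Rational Mech. Anal.* 141 (1998).

[13] Q. Lü, Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes, arXiv:2610.02983.

[14] B. Nagy, V. Totik, Sharpening of Hilbert's lemniscate theorem, *J. Anal. Math.* 96 (2005).

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

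[16] C. Zheng, Controllability of the time discrete heat equation, *Asymptot. Anal.* 59 (2008).
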